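\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\BR}{\mathbb R}
\newcommand{\BC}{\mathbb C}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BF}{\mathbb F}
\newcommand{\BP}{\mathbb P}
\newcommand{\BS}{\mathbb S}
\newcommand{\calE}{\mathcal E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\epsilon}
\newcommand{\smallspace}{\vskip 2mm\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{Sharp Bounds on the Size of Complete Descriptors for 3D Point Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to rotation, an environment of $k$ atoms has $3k-3$ degrees of freedom, and $6k-5$ random invariant features are known to determine it. We prove that this count is optimal up to an additive constant. For $k$ identical atoms, fewer than $6k-85$ random features are complete with probability zero ($6k-175$ if mirror images are identified), and every smooth descriptor of that size can be made incomplete by an arbitrarily small perturbation. Arbitrary continuous descriptors still need $5k-O(\log k)$ features. For infinitely many $k$ they need $\frac{11}{2}k-19$, and $\frac{23}{4}k-43$ if mirror images are identified. Finally, $6k-5$ smooth features express every smooth energy through a Lipschitz read--out, whereas a continuously differentiable read--out requires $2^{\Theta(k)}$.
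\end{abstract}

\section*{Introduction}
Many machine learning models for molecules have the form $h\circ F$. A \emph{descriptor} $F$ turns the environment of an atom into $N$ numbers that do not change under rotations or under exchange of identical atoms, and a learned \emph{read--out} $h$ turns these numbers into an energy. The descriptor is \emph{complete} if it distinguishes all inequivalent environments. Several popular descriptors are not \cite{Pozdnyakov2020}, and this discovery led to the construction of complete ones \cite{Nigam,MUM}. Recent work bounds the body order \cite{Domina} and the polynomial degree \cite{Hordan} that completeness requires.

Here we study the length $N$. Maennel, Unke and M\"uller \cite{MUM} proved that $6k-5$ random linear combinations of polynomial invariants are complete for $k$ atoms. This is twice the dimension plus one, as in Whitney's embedding argument and in the general theorem of Dym and Gortler \cite{DymGortler}. The only lower bound we are aware of for this problem is the dimension $3k-3$ itself; bounds of that kind are also the ones available for multisets \cite{Amir} and for spherical signals \cite{Mathe}. Polynomial invariants are very special functions, so one may hope that the factor two is an artifact of the proof. This raises the question of \emph{how many features a complete descriptor really needs, and how the answer depends on the regularity of the read--out}.

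\section*{Results and discussion}
We consider sets of $k$ distinct points in a spherical shell around a central atom. Each point has a color (its element), and the symmetry group $G$ is $SO(3)$ or $O(3)$. Unless stated otherwise, all atoms have the same color. Appendix \ref{sec:Theorems} contains the exact statements.
\smallspace
{\bf Sharp threshold:}
Call a smooth descriptor \emph{robust} if it stays complete after small multiples of the generating invariants are added to it. This is what one needs when coefficients are sampled or rounded. It is equivalent to asking that every smooth invariant be a Lipschitz function of the descriptor, and the $6k-5$ features of \cite{MUM} have this property. Our {\bf Threshold Theorem} (Theorem \ref{thm:Threshold}) says that a robust descriptor has at least $6k-85$ features for $SO(3)$, and at least $6k-175$ for $O(3)$. So the probability that $N$ random features are complete goes from $0$ to $1$ inside a window whose width does not depend on $k$. Likewise, the bound $4k-5$ of \cite{MUM} for points on the sphere is optimal up to an additive constant. For any fixed number of elements the robust count is $(6+o(1))k$.
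\smallspace
{\bf Why the number doubles:}
The obstruction is located at a regular ring of atoms. Nearby configurations are described by the vibrational modes of the ring. We excite these modes with amplitudes of different orders and follow the Jacobian of $F$ as they tend to zero. In the limit, a single linear map built from Taylor coefficients of $F$ has to be injective on each member of a family of subspaces. The subspaces have dimension about $\frac72k$, and the family has about $\frac52k$ parameters. A characteristic class shows that all but boundedly many of these parameters cost an extra feature. This class is nonzero for every $k$ because Pascal's matrix has determinant one.
\smallspace
{\bf Arbitrary continuous features:}
One might try to save features by fine tuning, or by non--smooth operations such as sorting. Our {\bf Topological Lower Bound} (Theorem \ref{thm:Continuous}) limits what can be gained. Every continuous complete descriptor has $5k-O(\log k)$ or more features, for any distribution of colors. This is sharp when all $k$ atoms have different colors. Identical atoms are strictly harder: for infinitely many $k$ they need $\frac{11}2k-19$ features for $SO(3)$, and $\frac{23}4k-43$ for $O(3)$.
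\smallspace
{\bf Differentiable read--outs:}
Forces are computed by differentiating $h\circ F$, so in practice $h$ is at least $C^1$. Our {\bf Read--out Theorem} (Theorem \ref{thm:Readout}) shows that the small step from Lipschitz to $C^1$ changes the answer from linear to exponential. The table lists how many features are needed to write every smooth invariant as $h\circ F$.

\begin{center}
\begin{tabular}{l|l|l|l}
features $F$ & read--out $h$ & necessary & sufficient\\ \hline
continuous & continuous & $5k-O(\log k)$ & $6k-5$ \cite{MUM}\\
smooth & Lipschitz & $6k-O(1)$ & $6k-5$ \cite{MUM}\\
smooth & $C^1$ or $C^\infty$ & $2^{k-1}/k$ & $2^{7k}$ (for $k\geq30$)
\end{tabular}
\end{center}

\noindent
The last row concerns exact representation. Even approximating all Hessians, as needed for vibrational spectra, takes $k(k-1)/2$ features.
\smallspace
{\bf Earlier methods:}
Non--immersion theorems were used to bound the number of measurements in quantum tomography and phase retrieval by Heinosaari, Mazzarella and Wolf \cite{HMW}. The link between stability under perturbations and such obstructions is developed in \cite{KVW}, and Lemma \ref{lem:Robust} below is a version of that idea. The first part of Theorem \ref{thm:Continuous} adapts the integrality argument of Atiyah and Hirzebruch \cite{AH}. The second part uses the classes of planar configuration spaces studied by Fuks \cite{Fuks} and by Cohen and Handel \cite{CH}. For finite groups over algebraically closed fields, lower bounds beyond the dimension were proved in \cite{DJ}; they require separation of complex points and do not apply here. That Jacobians of descriptors degenerate at symmetric structures is discussed in \cite{Pozdnyakov2021}, and rings of atoms serve as hard examples for other resources in \cite{Domina,Hordan}.
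\smallspace
{\bf What remains open:}
We do not determine the additive constant in the threshold. For merely continuous descriptors of identical atoms, we do not determine the leading constant either. All our bounds concern the worst case, and they come from neighborhoods of symmetric configurations. They leave room for smaller descriptors on data that stay away from these neighborhoods.

\appendix
\bigskip
\noindent{\huge\bf Appendix}

\section*{Organization of the appendix}
{\bf \ref{sec:Variants}. Variants of $G$, $X$, and completeness.} The setting, and three equivalent forms of robustness.
\smallspace
{\bf \ref{sec:Theorems}. General theorems.} Exact formulations of Theorems 1--3.
\smallspace
{\bf \ref{sec:Background}. Some background from invariant theory and topology.} The standard results that we use.
\smallspace
{\bf \ref{sec:Proof1}. Proof of Theorem \ref{thm:Threshold}.} Limits of Jacobians at a ring, and their characteristic classes.
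\smallspace
{\bf \ref{sec:Proof2}. Proof of Theorem \ref{thm:Continuous}.} Obstructions near straight chains and near configurations with three twofold axes.
\smallspace
{\bf \ref{sec:Proof3}. Proof of Theorem \ref{thm:Readout}.} A chain through a ring, and the exponential upper bound.

\section{Variants of \texorpdfstring{$G$, $X$}{G, X}, and completeness}
\label{sec:Variants}
The group $G$ is $SO(3)$ or $O(3)$. The domain $X$ is either an open shell $\{r_0<|r|<r_1\}\subset\BR^3$ with $0\leq r_0<r_1\leq\infty$, or the sphere $\BS^2$. We put $d=\dim X$. Lower bounds for a shell also hold for every larger domain, such as $\BR^3$.

Fix numbers $k_1,\dots,k_c\geq1$ with sum $k\geq4$. Let $\calX$ be the manifold of sets of $k$ distinct points of $X$, of which $k_\gamma$ have color $\gamma$. An \emph{invariant polynomial} is a polynomial on $\BR^{3k}$ that is invariant under $G$ and under permutations of points of equal color. We fix any finite list $\pi=(\pi_1,\dots,\pi_M)$ that generates the algebra of invariant polynomials. It separates $G$--orbits in $\calX$.

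\begin{definition}
A \emph{descriptor} is a continuous $G$--invariant map $F:\calX\to\BR^N$. It is \emph{complete} if it separates $G$--orbits. A smooth ($C^\infty$) descriptor is
\begin{itemize}
\item \emph{robust} if for every compact $K\subset\calX$ there is an $\eps>0$ such that $F+A\pi$ separates the orbits meeting $K$, for all $N\times M$ matrices $A$ with $\|A\|<\eps$;
\item \emph{Lipschitz--universal}, or \emph{$C^s$--universal}, if every smooth invariant function on $\calX$ agrees on each compact set with $h\circ F$ for some $h:\BR^N\to\BR$ that is Lipschitz, or of class $C^s$, respectively.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:Robust}
For a smooth descriptor $F$ the following are equivalent:
\begin{enumerate}
\item $F$ is robust.
\item For every compact $K$ there is a $C$ with $|\pi(x)-\pi(y)|\leq C|F(x)-F(y)|$ for all $x,y\in K$.
\item $F$ is Lipschitz--universal.
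\end{enumerate}
\end{lemma}
\begin{proof}
If 2 holds, then 1 holds with $\eps=1/C$. If 2 fails, then for every $\eps>0$ there are $x,y\in K$ such that $p=\pi(x)-\pi(y)$ and $f=F(x)-F(y)$ satisfy $|f|<\eps|p|$. The matrix $A=-fp^T/|p|^2$ has norm less than $\eps$, and $F+A\pi$ takes the same value at the inequivalent configurations $x,y$. So 1 fails.

Applying 3 to the $\pi_i$ gives 2. Conversely, by Schwarz's theorem (Appendix \ref{sec:Background}) a smooth invariant is a Lipschitz function of $\pi$ on $K$. Under 2 it is a Lipschitz function of $F$, and Lipschitz functions extend from $F(K)$ to $\BR^N$.
\end{proof}

\section{General theorems}
\label{sec:Theorems}
The known upper bound is the following \cite[Theorem 2 and Appendix J, parts c and d]{MUM}. If $N\geq 2dk-5$, then for almost every $N\times M$ matrix $A$ the map $F=A\pi$ satisfies the inequality of Lemma \ref{lem:Robust}. This holds on all of $X^k$, including coincident points.

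\begin{theorem}[Threshold]\label{thm:Threshold}
Put $N_0=2dk-28d-1$ for $G=SO(3)$, and $N_0=2dk-58d-1$ for $G=O(3)$.
\begin{enumerate}
\item For one color, every robust descriptor has $N\geq N_0$.
\item For one color and $N<N_0$, the matrices $A$ for which $A\pi$ is complete form a set of measure zero.
\item For $c$ colors in a shell, every robust descriptor has $N\geq6k-O(\sqrt{ck})$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

\noindent
For $d=3$ the values of $N_0$ are $6k-85$ and $6k-175$. Next, let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

\begin{theorem}[Topological lower bound]\label{thm:Continuous}
Let $X$ be a shell and let $F$ be a complete descriptor.
\begin{enumerate}
\item For any colors, $N\geq5k-13-2\alpha(k-3)$. If all $k$ colors are different, there is a complete descriptor with $N=5k-5$.
\item For one color and any integer $s\geq1$,
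\[
\begin{array}{ll}
N\geq\frac{11}{2}k-19 & \text{if } G=SO(3) \text{ and } k=4(2^s+1),\\[1mm]
N\geq\frac{23}{4}k-43 & \text{if } G=O(3) \text{ and } k=8(2^s+1).
\end{array}
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Read--out]\label{thm:Readout}
Let $X$ be a shell, with one color and $k\geq6$. Every $C^1$--universal descriptor has
\[
N\geq\binom{k-1}{\lfloor k/2\rfloor}\geq\frac{2^{k-1}}{k}.
\]
For $k\geq30$ there is a $C^\infty$--universal descriptor consisting of $2^{7k}$ invariant polynomials.
\end{theorem}

\section{Some background from invariant theory and topology}
\label{sec:Background}

\subsection{Smooth invariants and slices}
\emph{Schwarz's theorem} \cite{Schwarz} states that if a compact Lie group acts linearly on a real vector space, then every smooth invariant is a smooth function of any finite set of generators of the invariant polynomials. Using a cutoff, and a radial extension if $X=\BS^2$, we see that a smooth invariant on $\calX$ is a smooth function of $\pi$ on each compact set.

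Let $x\in\calX$ have stabilizer $H\subseteq G$. A \emph{slice} at $x$ is an $H$--invariant complement $W\subset T_x\calX$ to the tangent space of the orbit. We identify a small $w\in W$ with the configuration obtained by displacing the atoms by $w$ (and normalizing, if $X=\BS^2$). By the \emph{slice theorem} \cite{Bredon}, an element of $G$ that maps one small $w$ to another lies in $H$. Moreover, near $0$ every smooth $H$--invariant function on $W$ is the restriction of a smooth $G$--invariant function on $\calX$.

\subsection{Characteristic classes}
Cohomology has coefficients in $\BF_2$, and $\int_B$ denotes evaluation on the fundamental class of a closed manifold $B$. For a real vector bundle $\calE$ of rank $D$ we write $w(\calE)$ for the total Stiefel--Whitney class, and $\bar w(\calE)=w(\calE)^{-1}$; see \cite{MS}. If $\calE$ is a subbundle of the trivial bundle $\BR^N$, then $\bar w(\calE)$ is the class of a complement. Hence
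\begin{equation}\label{eq:SW}
\bar w_i(\calE)\neq0\quad\Longrightarrow\quad N\geq D+i.
\end{equation}
Let $a$ be the class of the tautological line bundle on the projective bundle $\BP(\calE)$. Integration over the fibers sends $a^{D-1+i}$ to $\bar w_i(\calE)$. Equivalently, it sends $f(a)$ to the coefficient of $a^{-1}$ in
\begin{equation}\label{eq:Push}
f(a)\Big/\sum_i w_i(\calE)\,a^{D-i},
\end{equation}
where the inverse of the denominator is expanded in powers of $1/a$.

\begin{lemma}\label{lem:Odd}
Let $U$ be a smooth manifold, and let $f:U\to\BR^N$ be continuous and locally injective. Let $\calE$ be the pullback of $TU$ under a continuous map from a closed manifold $B$. Then there is a continuous map from the sphere bundle $S(\calE)$ to $\BR^N\setminus\{0\}$ that is odd on each fiber, and \eqref{eq:SW} holds.
\end{lemma}
\begin{proof}
Choose a Riemannian metric on $U$ and take $v\mapsto f(\exp(\eps v))-f(\exp(-\eps v))$. By compactness it has no zero for small $\eps$. An odd map is a section of $N$ copies of the tautological line bundle on $\BP(\calE)$, so $a^N=0$. Integration over the fibers gives $\bar w_i(\calE)=0$ whenever $D-1+i\geq N$.
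\end{proof}

\section{Proof of Theorem \ref{thm:Threshold}}
\label{sec:Proof1}

\subsection{The local model}
Let the cyclic group $C_m$ be generated by $\omega=e^{2\pi i/m}$. A complex coordinate has \emph{weight} $j$ if $\omega$ multiplies it by $\omega^j$. Fix $m\geq15$ and $n\geq1$. Let $W_0$ be the representation with coordinates
\[
\eta\in\BC\ \text{ of weight }1,\qquad \xi\in\BC\ \text{ of weight }2,\qquad z_j\in\BC^n\ \text{ of weight }j,
\]
where $j$ runs through the integers with $5\leq j\leq(m-3)/2$. The number $J$ of these integers satisfies $J\geq2$ and $J\geq m/2-6$. Let $\sigma$ be the list of invariant matrices
\begin{equation}\label{eq:Sigma}
\sigma=\big(\,z_jz_j^*,\quad \bar\xi\,z_{j+2}z_j^*,\quad \bar\eta\,z_{j+1}z_j^*\,\big).
\end{equation}
In each of the three families, $j$ takes all values for which the indices are in range.

\begin{proposition}\label{prop:Local}
Let $F$ be a smooth $C_m$--invariant map from a neighborhood of $0\in W_0$ to $\BR^N$. Suppose that
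\begin{equation}\label{eq:Jacobian}
|d\sigma_x(v)|\leq C\,|dF_x(v)|
\end{equation}
for all $x$ near $0$ and all $v\in W_0$. Then $N\geq4nJ-4n-1\geq2nm-28n-1$.
\end{proposition}

\noindent
The next two subsections prove this.

\subsection{Limits of Jacobians}
Choose unit vectors $\zeta_j\in\BC^n$, vectors $v_j\in\BC^n$, nonzero real numbers $r_j$, and real numbers $\theta_j$. Define a point $x_\eps$ and a tangent vector $v_\eps$ by
\[
\begin{array}{llll}
x_\eps:&\eta=0,&\xi=\eps^2,&z_j=\eps^3r_j\zeta_j,\\[1mm]
v_\eps:&\delta\eta=\eps^{-6},&\delta\xi=0,&\delta z_j=\eps^{-3}v_j+i\theta_j\eps^{-5}r_j\zeta_j.
\end{array}
\]
The term with $\theta_j$ only changes the phase of $z_j$, so it drops out of the derivative of $z_jz_j^*$. As $\eps\to0$ we obtain $d\sigma_{x_\eps}(v_\eps)\to V$, where
\begin{equation}\label{eq:Limit}
V=\big(\,r_j(v_j\zeta_j^*+\zeta_jv_j^*),\quad i(\theta_{j+2}-\theta_j)r_{j+2}r_j\,\zeta_{j+2}\zeta_j^*,\quad r_{j+1}r_j\,\zeta_{j+1}\zeta_j^*\,\big).
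\end{equation}

\begin{lemma}\label{lem:Taylor}
There is a real linear map $T$, depending only on $F$, such that $dF_{x_\eps}(v_\eps)\to TV$ for all choices of $\zeta_j,v_j,r_j,\theta_j$.
\end{lemma}
\begin{proof}
Expand $F$ to degree four. Since $|x_\eps|=O(\eps^2)$ and $|v_\eps|=O(\eps^{-6})$, the remainder contributes $O(\eps^8\eps^{-6})$ to $dF_{x_\eps}(v_\eps)$. The Taylor polynomial is a combination of monomials in the coordinates and their conjugates, each of total weight $0$ modulo $m$. The entries of $\sigma$ and their conjugates contribute a term $T\sigma$, and this defines $T$. We show that the derivative of every other monomial tends to zero.

Suppose that a monomial has $p$ factors taken from the $z_j,\bar z_j$, and $a$ factors $\xi$ or $\bar\xi$. We use that the indices satisfy $5\leq j\leq m-5$ and $10\leq j+j'\leq m-3$.

\emph{No factor $\eta$ or $\bar\eta$.} The derivative is zero if $p=0$, and $O(\eps^{3p+2a-8})$ otherwise. This leaves the cases $p=1$, $a\leq2$ and $p=2$, $a\leq1$. In the first case the $\xi$--factors have total weight at most $4$ in absolute value, which cannot cancel $\pm j$. In the second case $j+j'\not\equiv0,\pm2$, so the two factors come from some $z_{j'}$ and some $\bar z_j$, with $|j'-j|=2a$. The monomial is then an entry of one of the first two families in \eqref{eq:Sigma}, or its conjugate.

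\emph{Exactly one factor $\eta$ or $\bar\eta$.} The derivative is $O(\eps^{3p+2a-6})$. This leaves three cases. For $p=0$, $a\leq3$ the total weight is odd and at most $7$ in absolute value, so it is not $0$ modulo $m$. For $p=1$, $a\leq1$ the other factors have weight at most $3$ in absolute value, which cannot cancel $\pm j$. For $p=2$, $a=0$ we have $j+j'\not\equiv\pm1$, so the monomial is an entry of the third family, or its conjugate.

\emph{Two or more factors $\eta$ or $\bar\eta$.} The derivative is zero, because $\eta=0$ at $x_\eps$.
\end{proof}

Now \eqref{eq:Jacobian} gives $|V|\leq C|TV|$ for every $V$ of the form \eqref{eq:Limit}. Fix the $\zeta_j$ and vary the other parameters. The differences $\theta_{j+2}-\theta_j$ can be prescribed arbitrarily. The products $r_{j+1}r_j$ can be prescribed to be arbitrary nonzero numbers of either sign. So the vectors \eqref{eq:Limit} are dense in the real vector space
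\[
\calE_\zeta=\bigoplus_j\{v\zeta_j^*+\zeta_jv^*:v\in\BC^n\}\ \oplus\ \bigoplus_j\BR\, i\zeta_{j+2}\zeta_j^*\ \oplus\ \bigoplus_j\BR\,\zeta_{j+1}\zeta_j^*.
\]
By continuity the inequality holds on all of $\calE_\zeta$. Thus \emph{the same map $T$ is injective on every $\calE_\zeta$.}

\subsection{The characteristic class}
Renumber the indices as $j=1,\dots,J$ and put $\nu=2n$. The space $\calE_\zeta$ depends only on the real lines $\BR\zeta_j\subset\BC^n=\BR^\nu$, so these spaces form a vector bundle $\calE$ over $(\BR\BP^{\nu-1})^J$. Let $\ell_j$ be the tautological line bundle of the $j$th factor, and $b_j=w_1(\ell_j)$. The cohomology ring of the base is $\BF_2[b_1,\dots,b_J]/(b_1^\nu,\dots,b_J^\nu)$.

The map $v\otimes\zeta\mapsto v\zeta^*+\zeta v^*$ on $\BR^\nu\otimes\ell_j$ has kernel $i\ell_j\otimes\ell_j$, which is a trivial line bundle. So each summand of the first kind has rank $\nu-1$ and total class $(1+b_j)^\nu$. The other summands are $\ell_j\otimes\ell_{j+2}$ and $\ell_j\otimes\ell_{j+1}$. Hence $\calE$ has rank $J(\nu+1)-3$, and
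\[
\bar w(\calE)=\prod_{j=1}^J(1+b_j)^{-\nu}\ \prod_{j=1}^{J-1}(1+b_j+b_{j+1})^{-1}\ \prod_{j=1}^{J-2}(1+b_j+b_{j+2})^{-1}.
\]

\begin{lemma}\label{lem:Pascal}
We have $\bar w_i(\calE)\neq0$ for some $i\geq(J-2)(\nu-1)$.
\end{lemma}
\begin{proof}
Write $[b^l]$ for taking the coefficient of $b^l$. The linear map
\begin{equation}\label{eq:PascalMap}
\BF_2[b]/(b^\nu)\to\BF_2[y]/(y^\nu),\qquad g\mapsto[b^{\nu-1}]\ \frac{g(b)}{1+b+y}
\end{equation}
sends $b^{\nu-1-i}$ to $\sum_{l<\nu}\binom{i+l}{i}y^l$. The identity $\binom{i+l}{i}=\sum_e\binom ie\binom le$ writes its matrix as a product of two unitriangular matrices. So \eqref{eq:PascalMap} is bijective.

We remove the variables one at a time. Put $f_1=1$, and for $j\leq J-2$ let
\[
f_{j+1}(b_{j+1},b_{j+2})=[b_j^{\nu-1}]\ \frac{f_j(b_j,b_{j+1})}{(1+b_j)^\nu(1+b_j+b_{j+1})(1+b_j+b_{j+2})}.
\]
This step multiplies $f_j$ by a unit and then applies \eqref{eq:PascalMap}, with $b=b_j$ and $y=b_{j+2}$, to the coefficient of each power of $b_{j+1}$. It is therefore bijective, and $f_{J-1}\neq0$. The coefficient of $(b_1\cdots b_{J-2})^{\nu-1}$ in $\bar w(\calE)$ is $f_{J-1}$ times a unit, so it is nonzero.
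\end{proof}

The map $T$ embeds $\calE$ in the trivial bundle $\BR^N$. By \eqref{eq:SW} and Lemma \ref{lem:Pascal},
\[
N\geq J(\nu+1)-3+(J-2)(\nu-1)=4nJ-4n-1.
\]
This proves Proposition \ref{prop:Local}.

\subsection{Rings of atoms}
Let $x$ consist of $q$ horizontal regular $m$--gons centered on the vertical axis, at different positive heights and each of one color. Put any remaining atoms on the positive vertical axis. For $G=O(3)$ take $q\geq2$, and turn two of the rings against each other by an angle that is not a multiple of $\pi/m$. The stabilizer of $x$ fixes the centroid, hence the axis, and so it preserves every ring. It therefore equals $C_m$.

The group $C_m$ permutes the atoms of a ring freely. So the displacements of the ring atoms form $n=qd$ copies of the real regular representation, which contains one complex coordinate of each weight $1\leq j<m/2$. The tangent space of the orbit is the sum of a trivial line and one complex coordinate of weight $1$. Since $n\geq2$, for $m\geq15$ a slice at $x$ contains $W_0$ as a direct summand.

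Let $F$ be robust. Near $0$, the real and imaginary parts of the entries of $\sigma$ are restrictions of smooth invariants on $\calX$. By Lemma \ref{lem:Robust} they are Lipschitz functions of $F$, and differentiation gives \eqref{eq:Jacobian}. Therefore
\begin{equation}\label{eq:Rings}
N\geq2d\,qm-28d\,q-1.
\end{equation}
For $m\leq14$ this is true as well, because the right side is negative.

\smallspace
{\bf Part 1.} For $SO(3)$ take $q=1$ and $m=k$. For $O(3)$ take $q=2$ and $m=\lfloor k/2\rfloor$, with one atom on the axis if $k$ is odd. In both cases \eqref{eq:Rings} gives $N\geq N_0$.
\smallspace
{\bf Part 2.} Completeness of $A\pi$ is a first order condition on $A$, so by the Tarski--Seidenberg theorem these matrices form a semi--algebraic set. If it had positive measure, it would have an interior point $A$. Then $A\pi$ would be robust, contradicting part 1.
\smallspace
{\bf Part 3.} We may assume $k\geq225c$. Take $m=\lceil\sqrt{k/c}\,\rceil$ and $q=\sum_\gamma\lfloor k_\gamma/m\rfloor$. Then $qm\geq k-cm$ and $2\leq q\leq\sqrt{ck}$, and \eqref{eq:Rings} gives the claim. \qed

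\section{Proof of Theorem \ref{thm:Continuous}}
\label{sec:Proof2}

\subsection{Part 1: Nearly straight chains}
If all colors are different, use the $k$ distances from the origin together with $4k-5$ complete invariants of the $k$ directions in $(\BS^2)^k$. This gives the upper bound $5k-5$.

For the lower bound put all atoms on the positive vertical axis. A slice is $\BR^k\oplus\BC^{k-1}$, with the vertical and the horizontal displacements as its summands. The stabilizer acts on $\BC^{k-1}$ by unit scalars, and for $G=O(3)$ also by complex conjugation. Let $n=k-2$. Then $F$ induces a locally injective map on
\[
U=(\text{a small ball in }\BR^k)\times(0,\eps)\times(\BC\BP^n\setminus\BR\BP^n).
\]
The last factor contains the compact quadric $Q=\{\sum z_i^2=0\}$. Over $Q$, the bundle $TU$ contains the complex bundle $\calE=T\BC\BP^n|_Q\oplus\BC^p$, where $p=\lfloor(k+1)/2\rfloor$. Lemma \ref{lem:Odd} gives an odd map $S(\calE)\to\BC^{N'}\setminus\{0\}$ with $N'=\lceil N/2\rceil$.

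We use $\BZ/2$--equivariant complex $K$--theory \cite{Segal}, and write $\tau$ for the sign character. The odd map shows that the Euler class $(1-\tau)^{N'}$ vanishes on $S(\calE)$. By the Thom isomorphism it is a multiple of $\sum_i(-\tau)^i\Lambda^i\calE^*$ in $K(Q)[\tau]/(\tau^2-1)$. Let $L$ be the tautological complex line bundle, so that $\calE^*+1=(n+1)L+p$. Setting $\tau=-1$ gives
\[
2^{N'+1}=2^p(1+L)^{n+1}y\qquad\text{for some }y\in K(Q).
\]
The Gysin map from $K(Q)$ to $K(\BC\BP^n)=\BZ[z]/(z^{n+1})$, where $z=1-L$, is $K(\BC\BP^n)$--linear. It sends $1$ to $1-L^2=z(2-z)$. It therefore sends $y$ to $2^{N'+1-p}z(2-z)^{-n}$, and this must have integer coefficients. The coefficient of $z^n$ is
\[
2^{N'+2-p-2n}\binom{2n-2}{n-1}.
\]
The binomial coefficient contains the factor $2$ exactly $\alpha(n-1)$ times. Hence $N'\geq p+2n-2-\alpha(n-1)$. With $N\geq2N'-1$ and $2p\geq k$ we get $N\geq5k-13-2\alpha(k-3)$. \qed

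\subsection{Part 2: Exchanging atoms}
We first need a family of planar configurations in which points are exchanged. For $t=1,2,4,\dots$ define closed manifolds of dimension $t-1$ by
\[
B_1=\text{a point},\qquad B_{2t}=(\BS^1\times B_t\times B_t)\big/\big((e,b,b')\sim(-e,b',b)\big).
\]
To $b\in B_t$ we assign a set $S(b)$ of $t$ distinct points in the disk of radius $3/2$. For $t=1$ it is $\{0\}$, and
\[
S(e,b,b')=\big(e+\tfrac13S(b)\big)\cup\big(-e+\tfrac13S(b')\big).
\]
Let $\rho_t$ be the vector bundle over $B_t$ with fiber $\BR^{S(b)}$, and put $p_t(\lambda)=\sum_iw_i(\rho_t)\lambda^{t-i}$.

\begin{lemma}\label{lem:Planar}
For $t\geq2$ and variables $\lambda_1,\dots,\lambda_l$, we have an identity of Laurent polynomials over $\BF_2$:
\[
\int_{B_t}\prod_ip_t(\lambda_i)^{-3}=\prod_i\lambda_i^{-3t}\cdot\sum_i\lambda_i^{1-t}.
\]
\end{lemma}
\begin{proof}
Call the left side $I_t$, also for $t=1$. All classes that we need on $B_{2t}$ come from the equivariant cohomology of $B_t\times B_t$ under the swap. We recall its structure \cite[Chapters VII and VIII]{SE}. The transfers of ordinary classes form an ideal. The quotient is isomorphic as a ring to $H^*(B_t)[u]$, where $u$ is the class of the double cover and $z\in H^*(B_t)$ corresponds to its external square $\calP z$, of twice the degree.

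Transfers integrate to zero over $B_{2t}$, because a class on $B_t\times B_t$ integrates to zero over $\BS^1\times B_t\times B_t$. On $B_{2t}$ we have $u^2=0$ and $\int u\,\calP z=\int_{B_t}z$. Also $\int\calP z=0$, as the dimension is odd.

A line bundle on $B_t$ with class $x$ gives, from its two copies on $B_t\times B_t$, an equivariant plane bundle. It has $w_2=\calP x$, and $w_1=u$ modulo transfers. By the splitting principle,
\[
p_{2t}(\lambda)=\sum_i\calP\big(w_i(\rho_t)\big)\,(\lambda^2+u\lambda)^{t-i}\qquad\text{modulo transfers.}
\]
So $I_{2t}$ is the coefficient of $u$ in $I_t(\lambda_1^2+u\lambda_1,\dots,\lambda_l^2+u\lambda_l)$, that is,
\[
I_{2t}=\sum_i\lambda_i\,(\partial_iI_t)(\lambda_1^2,\dots,\lambda_l^2).
\]
From $I_1=\prod\lambda_i^{-3}$ we get the formula for $t=2$. If it holds for an even $t$, then $\partial_iI_t=\lambda_i^{-t}\prod_j\lambda_j^{-3t}$, and it holds for $2t$.
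\end{proof}

\subsection{Part 2: A closed manifold of asymmetric configurations}
Let $H$ be the group of diagonal matrices in $G$. It is $(\BZ/2)^r$, with $r=2$ for $SO(3)$ and $r=3$ for $O(3)$. Put $t=2^s$, so that $k=2^r(t+1)$. We write the characters $\chi$ of $H$ additively, as linear forms over $\BF_2$ in a basis $a_1,\dots,a_r$.

Choose a point $x_0\in X$ whose coordinates have distinct nonzero absolute values. Choose a small closed ball in $X$ that has disjoint images under $H$ and avoids the sphere of radius $|x_0|$. Move the sets $S(b)$ into this ball by a fixed similarity, and let
\[
x(b)=H\cdot\big(S(b)\cup\{x_0\}\big)\in\calX\qquad(b\in B_t).
\]
The set $Hx_0$ has stabilizer exactly $H$, because its second moment matrix is diagonal with distinct entries. Fix a slice for this set of $2^r$ points. Let $\calW_b$ consist of all displacements of $x(b)$ whose restriction to $Hx_0$ lies in that slice. Then $\calW_b$ is a slice at $x(b)$.

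The displacements of a free $H$--orbit form three copies of the regular representation. The Lie algebra of $G$ is the sum of three different nonzero characters. So the bundle $\calW$ over $B_t$ has isotypic components
\[
\calW_\chi\simeq3\rho_t\oplus\BR^{e_\chi},\qquad e_\chi\in\{2,3\},\qquad\sum_{\chi\neq0}e_\chi=3\cdot2^r-6.
\]
For $l=1,\dots,r$ let $\calW^l$ be the sum of the $\calW_\chi$ with $\chi\in a_l+\langle a_1,\dots,a_{l-1}\rangle$. Let $\tilde Y$ be the manifold of tuples $(b,v_1,\dots,v_r)$ with unit vectors $v_l\in\calW^l_b$. The group $H$ acts freely on $\tilde Y$: if $a_l$ is the first basis character that is nontrivial on $g$, then $g$ acts on $\calW^l$ as $-1$.

The quotient $Y=\tilde Y/H$ is a tower of $r$ projective bundles over $B_t$, of dimension
\begin{equation}\label{eq:DimY}
\dim Y=(t-1)+3t(2^r-1)+(3\cdot2^r-6)-r.
\end{equation}
Each character $\chi$ defines a line bundle on $Y$, and we denote its class by $\chi$ too. The $l$th stage of the tower is the projective bundle of $\calW^l$ twisted by the character $a_l$, and its tautological class is $a_l$.

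For small $\eps$, displace $x(b)$ by $\eps(v_1+\dots+v_r)$. By the slice theorem and compactness, the resulting configurations all have trivial stabilizer. This defines a map from $Y$ to the manifold $U$ of orbits with trivial stabilizer. The dimension of $U$ is $3k-3$, and $F$ is injective on it. The pullback $\calE$ of $TU$ is the bundle that $\calW$ induces on $Y$. Hence
\[
w(\calE)=\prod_\chi p_t(1+\chi)^3(1+\chi)^{e_\chi}.
\]

\subsection{Part 2: The characteristic number}
Since all $e_\chi\geq2$, the expression
\[
\mu=\frac{\prod_{\chi\neq0}\big(\chi(1+\chi)\big)^{e_\chi}}{a_1\cdots a_{r-1}\,a_r^2}
\]
is a polynomial in $a_1,\dots,a_r$, of degree $2(3\cdot2^r-6)-r-1$.

\begin{lemma}\label{lem:Number}
We have $\int_Y\mu\,\bar w(\calE)=1$.
\end{lemma}
\begin{proof}
We compute in the field $\BF_2((a_r))\cdots((a_1))$ of iterated Laurent series. Thus inverses are expanded as if $a_1\ll\dots\ll a_r\ll1$. Apply \eqref{eq:Push} at each stage of the tower. The integral becomes the coefficient of $(a_1\cdots a_r)^{-1}$ in
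\[
\int_{B_t}\frac{\mu\,\bar w(\calE)}{\prod_{\chi\neq0}p_t(\chi)^3\chi^{e_\chi}}
=\frac{1}{a_1\cdots a_{r-1}a_r^2}\int_{B_t}\prod_\lambda p_t(\lambda)^{-3}.
\]
Here $\lambda$ runs through the nonzero elements of the $\BF_2$--span of $1,a_1,\dots,a_r$. Let $\Delta$ be their product. By Lemma \ref{lem:Planar} we need the coefficient of the monomial $a_r$ in
\[
\sum_\lambda\lambda\cdot\big(\Delta^{-3}\lambda^{-1}\big)^t.
\]
Taking the $t$th power multiplies all exponents by $t\geq2$. So only the $\lambda$ that contain $a_r$ contribute, and the coefficient equals the constant term of
\[
\Delta^{-3}\sum_{\lambda\text{ containing }a_r}\lambda^{-1}=\Delta^{-4}\,\frac{\partial\Delta}{\partial a_r}.
\]

Moore's identity says that the product of all nonzero $\BF_2$--combinations of $y_0,\dots,y_l$ equals $\det(y_i^{2^j})_{0\leq i,j\leq l}$. Let $\Delta_1$ be this product for $1,a_1,\dots,a_{r-1}$, and let $\Delta_2$ be the one for $a_1,\dots,a_{r-1}$. Expanding the determinants along the column $j=0$ gives two facts. First, $\partial\Delta/\partial a_r=\Delta_1^2$. Second, the monomials of $\Delta_1$ in which all exponents are even add up to $\Delta_2^2$.

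Write $\mathrm{CT}$ for the constant term. Squaring does not change it, and $\Delta^{-2}$ has only even exponents. Hence
\[
\mathrm{CT}\,\frac{\Delta_1^2}{\Delta^4}=\mathrm{CT}\,\frac{\Delta_1}{\Delta^2}=\mathrm{CT}\,\frac{\Delta_2^2}{\Delta^2}=\mathrm{CT}\,\frac{\Delta_2}{\Delta}.
\]
The last quotient is the product of the $\lambda^{-1}$ with $\lambda\notin\langle a_1,\dots,a_{r-1}\rangle$. It is a power series in $a_1,\dots,a_{r-1}$, so we may set these variables to zero. What remains is the $2^{r-1}$th power of $1/(a_r(1+a_r))=a_r^{-1}+1+a_r+\cdots$, and its constant term is $1$.
\end{proof}

By Lemma \ref{lem:Number} and \eqref{eq:DimY}, we have $\bar w_i(\calE)\neq0$ for some
\[
i\geq\dim Y-\deg\mu=(t-1)(3\cdot2^r-2)+4.
\]
Lemma \ref{lem:Odd} gives $N\geq3k-3+i$. Since $t-1=k/2^r-2$, this means
\[
N\geq6k-\frac{2k}{2^r}-6\cdot2^r+5.
\]
The cases $r=2$ and $r=3$ are the two claims of part 2. \qed

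\section{Proof of Theorem \ref{thm:Readout}}
\label{sec:Proof3}

\subsection{Lower bound: A chain through a ring}
Take a horizontal regular ring of $m=\lfloor k/2\rfloor$ atoms at positive height, with one atom in the $xz$--plane. Put the other $k-m$ atoms on the positive vertical axis, and let $z\in\BC^{k-m}$ be their horizontal displacements. The stabilizer acts on $z$ by $m$th roots of unity, and for $G=O(3)$ also by conjugation. Every nonzero infinitesimal rotation moves the ring, so this copy of $\BC^{k-m}$ is a direct summand of a slice. Consequently, for each multi--index $\beta$ with $|\beta|=m$, the function $\operatorname{Re}z^\beta$ is near $0$ the restriction of a smooth invariant.

Let $F$ be $C^1$--universal. Then $\operatorname{Re}z^\beta=h_\beta(F(z))$ near $0$, with $h_\beta\in C^1$. Let $R$ be the derivative along the rotation $z\mapsto e^{i\theta}z$, with the ring held fixed. The chain rule gives
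\begin{equation}\label{eq:Chain}
-m\operatorname{Im}z^\beta=\nabla h_\beta(F(z))\cdot RF(z).
\end{equation}
A $C_m$--invariant monomial of degree less than $m$ has the same degree in $z$ and in $\bar z$, so $R$ annihilates it. Thus $RF(z)=RF_m(z)+O(|z|^{m+1})$, where $F_m$ is the Taylor term of degree $m$. Replace $z$ by $\eps z$ in \eqref{eq:Chain}, divide by $\eps^m$, and let $\eps\to0$. Since $\nabla h_\beta$ is continuous,
\[
-m\operatorname{Im}z^\beta=\nabla h_\beta(F(0))\cdot RF_m(z).
\]
So every $\operatorname{Im}z^\beta$ lies in the span of the $N$ components of $RF_m$. The polynomials $\operatorname{Im}z^\beta$ are linearly independent, and there are $\binom{k-1}{m}$ of them. This is a largest entry in row $k-1$ of Pascal's triangle, so it is at least $2^{k-1}/k$.

\smallspace
{\bf Hessians:} A similar count proves the statement about Hessians in the main part. At a chain on the positive vertical axis, every smooth descriptor is an even function of the horizontal slice coordinates $z\in\BC^{k-1}$. For $h\in C^2$, the Hessian of $h\circ F$ in $z$ is therefore a linear combination of $N$ fixed Hessians. The $k(k-1)/2$ independent forms $\operatorname{Re}(z_i\bar z_j)$ with $i\leq j$ all come from smooth invariants. If $N<k(k-1)/2$, one of them has positive distance from that span.

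\subsection{Upper bound}
Let $k\geq30$. Take $x\in\calX$ with stabilizer $H$ and slice $W$. We claim that the $H$--invariant polynomials on $W$ are generated in degree at most $4k$.

If the atoms do not lie on a line through the origin, then $H$ is finite. By the classification of point groups, either $|H|\leq120$, or $H$ has a main axis and every point off this axis has a stabilizer of order at most $4$. In both cases $|H|\leq4k$. Noether's bound \cite{DK}, which says that the invariants of a finite group are generated in degree at most its order, proves the claim. If the atoms lie on such a line, then $H$ contains $SO(2)$ with index at most $4$. This circle acts on $W$ with weights $0$ and $\pm1$, so its invariants are generated in degree at most $2$. Noether's bound for the quotient group then gives degree at most $8$.

A minimal list $\sigma=(\sigma_1,\dots,\sigma_e)$ of homogeneous generators therefore has $e\leq\binom{7k}{3k}<2^{7k-1}$. By the slice theorem and Schwarz's theorem, near $x$ we have $\pi=\varphi\circ\sigma$ and $\sigma=\psi\circ\pi$, with smooth maps $\varphi$ and $\psi$. By minimality, the $\sigma_i$ are linearly independent modulo products of invariants of positive degree. Comparing Taylor series in $\sigma=\psi\circ\varphi\circ\sigma$ thus shows that $d(\psi\circ\varphi)_0$ is the identity. So $\varphi$ is an embedding near $0$, and $\pi$ maps a neighborhood of $x$ into a submanifold of $\BR^M$ of dimension $e$.

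Countably many such neighborhoods cover $\calX$; call the submanifolds $S_i$. Their secant and tangent directions are covered by countably many smooth images of manifolds of dimension less than $N=2^{7k}$. As in Whitney's argument, almost every linear map $A:\BR^M\to\BR^N$ is injective on $\bigcup S_i$ and is an immersion on each $S_i$. Put $F=A\pi$.

Then $F$ is complete, and near every orbit $\pi$ is a smooth function of $F$. For a compact invariant set $K$, the map $F$ is a homeomorphism from $K/G$ onto $F(K)$. A partition of unity on $\BR^N$ therefore gives one smooth map $g$ with $\pi=g\circ F$ on $K$. By Schwarz's theorem, $F$ is $C^\infty$--universal. \qed

\end{document}
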